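# Newton Steps Attain the Query Threshold of Random Box-Constrained Indefinite Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best objective value that can be reached on a large random box-constrained quadratic program with a sublinear number of matrix-vector products. The Hessian has uniformly random eigenvectors. Its spectrum is bounded, has an arbitrary limiting distribution, and has no outliers on the left. The linear term is Gaussian or zero. We identify a constant $V$, the value of a scalar stochastic control problem, with two properties in dimension $n$. For every $\epsilon>0$, a number of inexact Newton steps that does not depend on $n$ yields a feasible point of value at most $-(V-\epsilon)n$. No algorithm that makes $o(n)$ products with the Hessian, or with functions of it, reaches $-(V+\epsilon)n$, whatever other computation it performs. Both statements hold with probability tending to one. For certain Hessians with eigenvalues $\pm1$, the global minimum is shown to lie below $-Vn$ by a positive multiple of $n$.

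**Key words.** indefinite quadratic programming, Newton-KKT systems, random problems, oracle complexity, free probability

## 1 Introduction

This paper deals with the problem

$$(P)\qquad \text{minimize } f(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t. } x\in[-1,1]^n,$$

where the symmetric matrix $H$ may be indefinite. In the worst case it is NP-hard to find a local minimizer of a quadratic over a polytope [AZ22], and CLS-complete to find a Karush-Kuhn-Tucker (KKT) point of $(P)$ [FGHS25]. Over general polytopes, the classical guarantee on the objective value is weak [Ye92], and approximation is hard [BR95].

Absil and Tits [AT07] proposed two Newton-KKT interior-point methods for indefinite quadratic programming. They tested them on random Hessians with a prescribed condition number and a prescribed number of negative eigenvalues. Their barrier method tended to end at lower objective values than two interior ellipsoid methods, and they left this unexplained. The observation raises a basic question. Given the spectrum of a random Hessian, how low can an iterative method go, and which method gets there?

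Answers are known for a Gaussian Hessian, whose spectrum is semicircular and for which $(P)$ is the Sherrington-Kirkpatrick model. Following Subag's work on the sphere [Sub21], Montanari [Mon19] introduced an incremental message-passing algorithm. El Alaoui, Montanari and Sellke [EMS21] expressed its best value as a stochastic control problem, and Sellke [Sel24] allowed a linear term. Huang and Sellke [HS25] proved that no algorithm depending on the data in a Lipschitz manner does better. Jekel, Sandhu and Shi [JSS25] gave a second-order algorithm whose analysis uses free probability. Rotation-invariant Hessians with other spectra have been studied in physics since [MPR94], and rigorously at high temperature [FW24]. To our knowledge, no optimization threshold was known for them.

We answer the question for every limiting spectrum, under Assumptions 1 and 2 below. Cost is measured by the number of products of a vector with $H$ or with a function of $H$. With $V$ defined in (3), the results are as follows.

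- A bounded number of products suffices to reach $-(V-\epsilon)n$ (Theorem 3.4). Each step approximately solves a system with matrix $H+D$, with $D$ diagonal and $H$ slightly regularized. This is the form taken on a box by the condensed Newton-KKT system of [AT07].
- With $o(n)$ products, no algorithm reaches $-(V+\epsilon)n$ (Theorem 4.3). No continuity or efficiency is required of the algorithm. Since $n$ products reveal $H$, linear order is the most that can be asked.
- The value $-Vn$ can differ from the global minimum by a positive multiple of $n$, even when $H$ has condition number one (Proposition 5.1).

Thus the cost jumps from bounded to linear at a single objective value. The lower bound covers any interior-point, active-set or trust-region method whose linear algebra is done by Krylov iterations within that budget. As far as we know, it is new even for Gaussian Hessians.

Several ideas are borrowed. Building the solution from increments governed by a scalar control comes from [Sub21, Mon19, EMS21]. The use of resolvents and free independence is close to [JSS25], and formula (2) is a relative of Lehner's formula for spectral edges [Leh99]. Conditioning a random matrix on past products is standard in message passing [Bol14, RSF19] and in oracle lower bounds [CMW20, BHSW20]. The main new ingredients are the Newton step for a general spectrum (Lemma 3.2) and the conversion of an arbitrary query algorithm into an admissible control (Lemmas 4.1 and 4.2).

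The test problems of [AT07] have general inequality constraints and use a different eigenvector distribution. Our results therefore give a benchmark for experiments of that kind, but do not rank the codes tested there.

Section 2 defines the model, the constant $V$ and the algorithm. Section 3 analyzes the algorithm, and Section 4 proves its optimality. Section 5 compares $V$ with the global minimum, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\tau_n:=n^{-1}\mathrm{tr}$, and "w.h.p." means with probability tending to one as $n\to\infty$.

## 2 Problem Definition and Algorithm Statement

Fix a probability measure $\rho$ on $[-1,1]$ and a continuous function $\varphi:[-1,1]\to[-1,1]$. Let $\lambda_-$ be the leftmost point of the support of $\rho$.

**Assumption 1** (spectrum) *For each $n$, the matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ is deterministic, with $\lambda_i\in[\lambda_-,1]$. The empirical distribution of the $\lambda_i$ converges weakly to $\rho$.*

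**Assumption 2** (random data) *$H=O\Lambda O^{\rm T}$ and $c=\varphi(H)\xi$, where $O$ is Haar distributed on the orthogonal group and $\xi$ is an independent standard Gaussian vector.*

The choice $\varphi=0$ gives a homogeneous problem, and a constant $\varphi$ gives a linear term independent of $H$. The choice $\varphi(\lambda)=-\lambda$ places an unconstrained stationary point at a Gaussian location, as in [AT07].

An *algorithm* is given $\rho,\varphi,\Lambda$ and $c$, may be randomized, and returns a point of the box. A *query* consists in choosing a vector $v$ and a function $\psi$ and receiving $\psi(H)v$. Queries may be adaptive, and all other computation is free.

For $h>-\lambda_-$, let

$$G(h):=\int\frac{d\rho}{\lambda+h},\qquad F(h):=\int\frac{\varphi^2\,d\rho}{\lambda+h}.\tag{1}$$

For $a\ge0$ and $q\ge a^2$, let

$$\Gamma_h(a,q):=\frac12\Big(hq+F(h)-\frac{q-a^2}{G(h)}\Big),\qquad \Gamma(a,q):=\inf_{h>-\lambda_-}\Gamma_h(a,q).\tag{2}$$

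A continuous martingale $(X_t)_{0\le t\le1}$, on any filtered probability space, is *admissible* if $X_0=0$, $|X_t|\le1$, and $d\langle X\rangle_t=\sigma_t^2\,dt$ for some process $\sigma\ge0$. Define

$$V:=\sup_{X\text{ admissible}}\ \int_0^1\Gamma\big(\mathbb E\sigma_t,\ \mathbb E\sigma_t^2\big)\,dt.\tag{3}$$

The martingale will describe the path of a typical coordinate, and $\Gamma$ the rate at which the objective decreases. Note that $\int_0^1\mathbb E\sigma_t^2\,dt\le1$.

**Lemma 2.1** *(i) $\Gamma$ is continuous, and $-q/2\le\Gamma(a,q)\le q+1/2$. (ii) For every $\epsilon>0$ there is $h_0\ge2$ such that, for all $(a,q)$,*
$$\inf_{-\lambda_-<h\le h_0}\Gamma_h(a,q)\le\Gamma(a,q)+\epsilon(1+q).$$

*Proof.* Write $2\Gamma_h=q(h-1/G)+F+a^2/G$. The lower bound follows from $G(h)\ge1/(1+h)$, and the upper bound from taking $h=2$ in (2). As a function of $(a^2,q)$, $\Gamma$ is a finite-valued infimum of affine functions on a polyhedral cone. It is therefore continuous [Roc70, Theorem 10.2].

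As $h\to\infty$, we have $h-1/G(h)\to-\int\lambda\,d\rho$ and $F(h)\to0$. Also, $1/G$ is increasing. Hence, for $h_0$ large, $\Gamma_{h_0}\le\Gamma_h+\epsilon(1+q)$ for all $h\ge h_0$. □

A *policy* consists of an integer $K$ and Lipschitz functions
$$\sigma^k(u^1,\dots,u^k,g^1,\dots,g^{k-1}),\qquad k=1,\dots,K,$$
with values in a compact subinterval of $(0,\infty)$. With independent standard Gaussian arguments, set
$$a_k:=\mathbb E\sigma^k,\qquad q_k:=\mathbb E(\sigma^k)^2,\qquad \bar X:=K^{-1/2}\sum_k\sigma^kg^k.$$

**Lemma 2.2** *For every $\epsilon\in(0,1)$ there is a policy such that*
$$\frac1K\sum_k\Gamma(a_k,q_k)\ge V-\epsilon,\qquad \mathbb E\,\mathrm{dist}(\bar X,[-1,1])^2\le\epsilon^2.$$
*In particular, $K^{-1}\sum_kq_k=\mathbb E\bar X^2\le4$.*

*Proof.* Take an admissible $X$ within $\epsilon/2$ of the supremum. After enlarging the space, $X=\int\sigma\,dB$ for a Brownian motion $B$. By Lemma 2.1(i) and Itô's isometry, the integral in (3) and the variable $X_1\in L^2$ depend continuously on $\sigma\in L^2(dt\times\mathbb P)$.

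Approximate $\sigma$ by an adapted step process on a uniform grid, with values $\sigma^k$ in a compact subinterval of $(0,\infty)$. Let $g^k$ be the normalized increments of $B$. Each $g^k$ is independent of $(\sigma^1,g^1,\dots,g^{k-1},\sigma^k)$. The joint law is therefore reproduced by sampling each $\sigma^k$ from its conditional law, using a fresh Gaussian $u^k$. This makes $\sigma^k$ a measurable function of the required arguments. Finally, approximate that function in $L^2$ by a Lipschitz function with the same bounds. □

The infimum in (2) need not be attained, much as in the hard case of the trust-region problem. We remove this difficulty by a small regularization. For $\eta\in(0,1)$, put
$$\tilde\lambda(\lambda):=\max\{\lambda,\lambda_-+\eta\},\qquad\tilde\varphi:=(\varphi^2+\eta^2)^{1/2},\qquad\tilde H:=\tilde\lambda(H).$$
Define $\tilde G,\tilde F,\tilde\Gamma$ by (1)–(2), with $\tilde\lambda,\tilde\varphi$ in the integrands and $h>-\lambda_--\eta$.

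**Lemma 2.3** *(i) $\tilde\Gamma(a,q)\ge\Gamma(a,q)-\eta q/2$. (ii) If $a>0$, the infimum defining $\tilde\Gamma(a,q)$ is attained at some $h$. With*
$$m:=-\frac{\tilde\varphi}{\tilde\lambda+h},\qquad\beta:=\frac1{\tilde G(h)(\tilde\lambda+h)}-1,\qquad\kappa:=\Big(\frac q{a^2}-1\Big)\int\beta^2d\rho,\tag{4}$$
*one has $\int\beta\,d\rho=0$ and $\int m^2d\rho=a^2(1-\kappa)$. In particular, $\kappa<1$.*

*Proof.* Since $\tilde\lambda\le\lambda+\eta$, we have $\tilde G(h)\ge G(h+\eta)$ and $\tilde F(h)\ge F(h+\eta)$. This gives (i).

The function $\tilde\lambda$ equals $\lambda_-+\eta$ on a set of positive measure, and $\tilde\varphi\ge\eta$. Hence $\tilde\Gamma_h\to\infty$ at the left end of its domain. Since $a>0$, the same holds as $h\to\infty$. At a minimizer the derivative vanishes, which reads
$$q-\int m^2d\rho-(q-a^2)\Big(1+\int\beta^2d\rho\Big)=0.$$
This is the identity for $\int m^2d\rho$. The one for $\int\beta\,d\rho$ follows from the definition of $\tilde G$. □

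**Algorithm N.**

*Parameters.* A policy, $\eta\in(0,1)$, and an integer $L\ge1$. Let $h_k,m_k,\beta_k,\kappa_k$ be given by Lemma 2.3 for $(a_k,q_k)$.

*Step 0. Initialization.* Draw independent standard Gaussian vectors $\xi'$, $\zeta^1,\dots,\zeta^K$ and $u^1,\dots,u^K$. Set $\tilde c:=c+\eta\xi'$ and
$$\xi^k:=\zeta^k-\frac1K\sum_l\zeta^l+K^{-1/2}\tilde\varphi(H)^{-1}\tilde c,\qquad k=1,\dots,K.$$
Set $x^0:=0$ and $k:=1$.

*Step 1. Computation of the scaling.* For each $i$, set $\sigma_i^k:=\sigma^k(u_i^1,\dots,u_i^k,g_i^1,\dots,g_i^{k-1})$. Set $\alpha^k:=\mathrm{diag}(\sigma_i^k)/a_k-I$.

*Step 2. Computation of a direction.* Compute $g^k:=W^k\xi^k$, where
$$W^k:=\frac1{a_k\sqrt{1-\kappa_k^L}}\sum_{l=0}^{L-1}\big(\beta_k(H)\alpha^k\big)^l\,m_k(H).\tag{5}$$
Set $\Delta x^k:=K^{-1/2}\mathrm{diag}(\sigma_i^k)\,g^k$.

*Step 3. Update.* Set $x^k:=x^{k-1}+\Delta x^k$. If $k<K$, increase $k$ by one and go to Step 1. Otherwise return the projection $\hat x$ of $x^K$ onto the box. □

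The algorithm makes $KL+1$ queries. Given $H$, the vector $\tilde\varphi(H)^{-1}\tilde c$ is standard Gaussian. Hence $\xi^1,\dots,\xi^K$ are independent standard Gaussian vectors, independent of $H$ and of the $u^k$. Moreover,
$$\tilde c=\sum_k\Delta c^k,\qquad\Delta c^k:=K^{-1/2}\tilde\varphi(H)\xi^k.$$

To see that Step 2 is a Newton step, let
$$D^k:=h_kI+\tilde G(h_k)^{-1}\,\mathrm{diag}\big(a_k/\sigma_i^k-1\big).$$
Substituting (4) gives
$$\tilde H+D^k=(\tilde H+h_kI)\big(I-\beta_k(H)\alpha^k\big)(I+\alpha^k)^{-1}.$$
Up to the normalization in (5), Step 2 thus performs $L$ sweeps of a splitting method on
$$(\tilde H+D^k)\,\Delta x=-\Delta c^k.\tag{6}$$
By the computation in Lemma 3.2, the relative residual is $O(\kappa_k^{L/2})$ for large $n$. System (6) has the form of a condensed Newton-KKT system along a homotopy in the linear term. Its diagonal is supplied by the policy instead of by multiplier-to-slack ratios. Algorithm N is not an interior-point method, since the iterates $x^k$ may leave the box.

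## 3 Performance Analysis

The matrices $\alpha^k$ depend on $H$, so we need asymptotic freeness to hold uniformly over diagonal matrices. Let $\mathcal A_1$ be the algebra of diagonal matrices with trace $\tau_n$, and let $\mathcal A_2$ be $C[-1,1]$ with trace $\int\cdot\,d\rho$. Let $\tau$ be the trace on their free product. It is characterized by the rule that alternating products of trace-zero elements have trace zero.

**Lemma 3.1** *Suppose Assumptions 1 and 2 hold. Fix $R>0$ and $\psi_1,\dots,\psi_p\in\mathcal A_2$. Then*
$$\sup\big|\tau_n\big(D_1\psi_1(H)\cdots D_p\psi_p(H)\big)-\tau(D_1\psi_1\cdots D_p\psi_p)\big|\to0$$
*in probability, where the supremum is over all diagonal $D_1,\dots,D_p$ of norm at most $R$.*

*Proof.* For deterministic $D_j$ with convergent joint moments, the expected difference tends to zero. This is asymptotic freeness under Haar conjugation ([Voi91]; see [CS06] for the orthogonal group). The convergence is uniform, because every bounded sequence of choices has a subsequence with convergent joint moments.

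The law of $H$ is unchanged if $O$ is Haar distributed on $SO(n)$. The first trace is a $C/\sqrt n$-Lipschitz function of $O$ in the Frobenius norm. By concentration on $SO(n)$ [AGZ10, Section 4.4], it deviates from its mean by more than $t$ with probability at most $2e^{-c't^2n^2}$. This permits a union bound over the $e^{O(n)}$ tuples whose entries lie on a grid of fixed mesh $t$. Rounding to the grid changes both traces by $O(t)$. □

**Lemma 3.2** *Suppose Assumptions 1 and 2 hold. Suppose that, for some $k$, the averages of $\sigma_i^k$ and $(\sigma_i^k)^2$ over $i$ converge in probability to $a_k$ and $q_k$. Let $M^k:=\mathrm{diag}(\sigma_i^k)W^k$. Then, in probability,*
$$\frac1n\sum_i\big|(W^kW^{k\rm T})_{ii}-1\big|\to0,\tag{7}$$
$$\Big|\tfrac12\tau_n(M^{k\rm T}\tilde HM^k)+\tau_n\big(\tilde\varphi(H)M^k\big)+\tilde\Gamma(a_k,q_k)\Big|\le C\kappa_k^{L/2}+o(1),\tag{8}$$
*where $C$ does not depend on $L$.*

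*Proof.* Drop the index $k$. By Lemma 3.1 we may compute in the free product. Up to $o(1)$ errors, we may take $\tau(\alpha)=0$ and $\tau(\alpha^2)=q/a^2-1$. Write $(y,y'):=\tau(y^*y')$ and $|y|^2:=(y,y)$.

Let $\mathcal H_j$ be the span of the alternating products of trace-zero elements whose first factor lies in $\mathcal A_j$. Such products are orthogonal to $1$. They are also orthogonal to one another if their lengths or their first algebras differ. Splitting $b$ into its trace and its trace-zero part gives
$$(by,y')=\tau(b)\,(y,y')\qquad\text{for }b\in\mathcal A_j,\quad y,y'\in\mathbb R1\oplus\mathcal H_{3-j}.\tag{9}$$

Let $S:=\sum_{l<L}(\beta\alpha)^lm$. Its terms are mutually orthogonal and lie in $\mathbb R1\oplus\mathcal H_2$. Repeated use of (9) gives $|(\beta\alpha)^lm|^2=\kappa^l\tau(m^2)$. By Lemma 2.3, $|S|^2=a^2(1-\kappa^L)$, so $|W|=1$. By (9), $\tau(\Xi WW^*)=\tau(\Xi)$ for every $\Xi\in\mathcal A_1$. Since Lemma 3.1 is uniform, we may take $\Xi_{ii}$ to be the sign of $(WW^{\rm T})_{ii}-1$. This proves (7).

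Next, $S=m+\beta\alpha S-(\beta\alpha)^Lm$. Up to an error of norm $O(\kappa^{L/2})$, we therefore have
$$M=m+(1+\beta)y,\qquad y:=\alpha S\in\mathcal H_1,\qquad|y|^2=(q-a^2)(1-\kappa^L).$$
The space $\mathcal A_2y$ is orthogonal to $\mathcal A_2$. Together with (9) and (4), this gives, up to $O(\kappa^{L/2})$,
$$\big((\tilde\lambda+h)M,M\big)=\tilde F(h)+\frac{q-a^2}{\tilde G(h)},\qquad\tau(\tilde\varphi M)=-\tilde F(h).$$
Finally, $|M|^2=q$ by (9). Substitution in (2) yields (8). □

**Lemma 3.3** *Suppose Assumptions 1 and 2 hold. For each $k$, the empirical distribution of the rows $(u_i^1,g_i^1,\dots,u_i^k,g_i^k)$ converges weakly, in probability, to the standard Gaussian distribution. Its fourth moments are bounded in expectation. In particular, Lemma 3.2 applies at every step.*

*Proof.* We use induction on $k$. The vector $u^k$ is independent of the earlier rows, so the claim for $k-1$ implies the hypothesis of Lemma 3.2 at step $k$.

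Condition on $H$, on $u^1,\dots,u^k$ and on $\xi^1,\dots,\xi^{k-1}$. Then $g^k$ is a centered Gaussian vector with covariance $W^kW^{k\rm T}$, whose norm is bounded independently of $n$. This bounds the fourth moments.

Consider the average over $i$ of a bounded Lipschitz function of the $i$th row. Its conditional variance is $O(1/n)$ by the Gaussian Poincaré inequality. By (7), its conditional mean changes by $o(1)$ if each $g_i^k$ is replaced by a standard Gaussian. The claim for $k$ follows. □

**Theorem 3.4** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$. There are parameters, depending only on $\rho,\varphi,\epsilon$, for which Algorithm N returns a feasible point with*
$$f(\hat x)\le-(V-\epsilon)n\quad\text{w.h.p.}$$
*The same value can be reached using only a bounded number of ordinary products $v\mapsto Hv$.*

*Proof.* Take the policy of Lemma 2.2 with tolerance $\epsilon'$. Let $\tilde f$ be the objective with data $\tilde H,\tilde c$, and expand $\tilde f(x^K)$ in the $\Delta x^k$ and $\Delta c^k$.

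Given the past, a term with indices $l<k$ is a linear form in $\xi^k$ whose coefficient vector has norm $O(\sqrt n)$ w.h.p. Such a term is $o(n)$ in probability. The term $\frac12\langle\Delta x^k,\tilde H\Delta x^k\rangle+\langle\Delta c^k,\Delta x^k\rangle$ is a quadratic form in $\xi^k$ with a bounded matrix. It is therefore within $o(n)$ of its conditional mean. By (8) and Lemmas 2.2 and 2.3,
$$\tilde f(x^K)/n\le-V+\epsilon'+2\eta+C\max_k\kappa_k^{L/2}+o(1).$$

By Lemma 3.3, $\|\hat x-x^K\|\le(\epsilon'+o(1))\sqrt n$. On the segment between these two points, $\|\nabla\tilde f\|\le8\sqrt n$ w.h.p. Also, $|f-\tilde f|\le2\eta n$ on the box w.h.p. Choosing $\epsilon'$ and $\eta$ small, and then $L$ large, proves the first claim.

For the second claim, keep these parameters and replace each function of $H$ by a uniformly close polynomial. The algorithm has a bounded number of operations. All are Lipschitz in their vector arguments, except the products $\alpha^kv$. For those, and for any $R>0$,
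$$\|(\alpha-\alpha')v\|\le R\|\alpha-\alpha'\|_{\rm F}+C'\Big(\sum_{|v_i|>R}v_i^2\Big)^{1/2}.$$
In the unmodified run, each such $v$ is conditionally Gaussian with bounded covariance. The last term is thus an arbitrarily small multiple of $\sqrt n$ w.h.p. when $R$ is large. By induction over the operations, sufficiently accurate polynomials change the output by an arbitrarily small multiple of $\sqrt n$. □

**Corollary 3.5** *Suppose in addition that no $\lambda_i$ is zero, and let $\epsilon<1$. Start Algorithm A1 or A2 of [AT07] at $(1-\epsilon)\hat x$. Then w.h.p. its terminal point, or each of its accumulation points, is a KKT point of value at most $-(V-4\epsilon)n$.*

*Proof.* The starting point is strictly feasible. Its value is at most $-(V-4\epsilon)n$ w.h.p., since $\|\nabla f\|\le3\sqrt n$ on the box.

Each principal minor of $H$ is analytic on $SO(n)$ and nonzero at $O=I$, hence nonzero almost surely. The relative interior of each face then contains at most one stationary point. Active constraint gradients on a box are linearly independent. Under these two conditions, Theorems 3.9 and 4.9 of [AT07] state that accumulation points are KKT points. Both algorithms decrease $f$, and they stop only at KKT points. □

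## 4 Optimality

The proof has two parts. We first describe what an algorithm with $o(n)$ queries looks like in the limit. We then turn that description into an admissible martingale.

### 4.1 The limit of a query algorithm

Let $u_0,\dots,u_J,g_1,\dots,g_J$ be independent standard Gaussian variables. Let $\mathcal F_j$ be generated by those of index at most $j$. Given $\delta>0$, a *$\delta$-profile* consists of:

- an $\mathcal F_J$-measurable variable $X$ with $|X|\le1$ and $\mathbb EX=0$;
- numbers $s_j,s_j'\ge0$ for $1\le j\le J$, with partial sums $b_j:=\sum_{l\le j}(s_l+s_l')$;
- functions $m,r_1,\dots,r_J\in L^2(\rho)$ and a nonnegative measure $\omega$ on $[\lambda_-,1]$, of mass $|\omega|$.

They must satisfy the following conditions for all $j$.

(a) $\mathbb E[Xg_j]=\sqrt{s_j}$. Also $\mathbb E\big[\mathbb E[X|\mathcal F_j]^2\big]\ge b_j$, with equality for $j=J$.

(b) $\int r_j\,d\rho=\sqrt{s_j'}$ and $\sum_{l>j}\int r_l^2\,d\rho\le b_J-b_j$.

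(c) $\int(m^2+\sum_lr_l^2)\,d\rho+|\omega|=b_J$.

(d) Either $s_j\le\delta$ or $r_j=0$.

The *gain* of the profile is
$$-\frac12\int\lambda\Big(m^2+\sum_lr_l^2\Big)d\rho-\frac12\int\lambda\,d\omega-\int\varphi m\,d\rho.$$

**Lemma 4.1** *Suppose Assumptions 1 and 2 hold. Suppose that algorithms making $o(n)$ queries return points $x$ with $\limsup_n\mathbb P(f(x)\le-V'n)>0$. Then, for every $\delta>0$, there is a $\delta$-profile of gain at least $V'$.*

*Proof. (i) Reduction to Gaussian answers.* Give the algorithm the vector $\hat\xi:=O^{\rm T}\xi$, which is standard Gaussian and independent of $O$. Let it multiply vectors by $O$ and by $O^{\rm T}$. Two such products simulate a query, and one yields $c$. Let it also compute $y:=O^{\rm T}x$ at the end.

After orthogonalizing and adding dummy products, the algorithm builds orthonormal families $v_1,\dots,v_T$ and $w_1,\dots,w_T$, with $v_t=Ow_t$ and $T=o(n)$. For odd $t$ it chooses $v_t$ and receives $w_t$. For even $t$ it chooses $w_t$ and receives $v_t$. For some $\theta\in\mathbb R^T$ with $\|\theta\|\le1$,
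$$x=\sqrt n\sum_t\theta_tv_t,\qquad y=\sqrt n\sum_t\theta_tw_t,\qquad f(x)=\sum_i\Big(\tfrac12\lambda_iy_i^2+\varphi(\lambda_i)\hat\xi_iy_i\Big).\tag{10}$$

Given the history, $O$ is a uniformly random isometry between the orthogonal complements of the two families. Each answer can therefore be generated by projecting a fresh standard Gaussian vector $\zeta_t$ onto the relevant complement and normalizing.

For even $t$, the projection has length $(1+o(1))\sqrt n$, uniformly in $t$, w.h.p. The coefficients $\langle\zeta_t,v_s\rangle$, for $t$ even and $s<t$, are independent standard Gaussians. The matrix they form has expected norm at most $2\sqrt T=o(\sqrt n)$. Hence, w.h.p., simultaneously for all $\theta$,
$$\Big\|\sum_{t\text{ even}}\theta_t(\zeta_t-\sqrt n\,v_t)\Big\|\le o(\sqrt n)\,\|\theta\|.\tag{11}$$
The same holds for odd $t$, with $w_t$ in place of $v_t$.

*(ii) Grouping the queries.* Split $\{1,\dots,T\}$ into $J:=\lceil2/\delta\rceil+1$ consecutive intervals $I_j$, possibly empty. Choose them so that each is a singleton or satisfies $\sum_{t\in I_j}\theta_t^2\le\delta$. A greedy choice achieves this.

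Let $s_j$ and $s_j'$ be the sums of $\theta_t^2$ over the even and the odd $t\in I_j$, respectively. Let $z_j$ and $z_j'$ be the corresponding sums of $\theta_t\zeta_t$. Let $x_j$ and $y_j$ be the sums in (10) restricted to $I_1\cup\dots\cup I_j$. By orthonormality and (11),
$$\langle x,x_j\rangle=\|x_j\|^2=nb_j,\qquad\|y-y_j\|^2=n(b_J-b_j),\tag{12}$$
$$\langle x,z_j\rangle,\ \|z_j\|^2=ns_j+o(n),\qquad\langle y,z_j'\rangle,\ \|z_j'\|^2=ns_j'+o(n).\tag{13}$$

*(iii) Empirical independence.* Fix $\theta$ and the intervals for the moment. Then $z_j\sim N(0,s_jI)$ is independent of $(z_1,x_1,\dots,z_{j-1},x_{j-1})$. Let $P_i$ be the $i$th row of the latter array, let $\psi$ be bounded and Lipschitz, and let $g$ be a standard Gaussian. By Hoeffding's inequality,
$$\frac1n\sum_i\Big(\psi\big(P_i,(z_j)_i\big)-\mathbb E_g\,\psi\big(P_i,\sqrt{s_j}\,g\big)\Big)\tag{14}$$
exceeds any fixed tolerance with probability at most $2e^{-c'n}$.

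There are at most $(T+1)^J$ choices of intervals. The unit ball of $\mathbb R^T$ has nets of any fixed mesh with $e^{o(n)}$ points. By (11), expression (14) is w.h.p. Lipschitz in $\theta$ with a constant independent of $n$. Thus (14) tends to zero in probability uniformly in $\theta$ and in the intervals. In particular, it does so for those produced by the algorithm.

The same argument applies to $z_j'$ and the array $(\lambda,\hat\xi,z_1',y_1,\dots,z_{j-1}',y_{j-1})$.

*(iv) Passage to the limit.* Take a countable convergence-determining family of functions $\psi$. By a diagonal argument, select outcomes along a subsequence of $n$ for which $f(x)\le-V'n$ and all the preceding errors tend to zero. Require also that the empirical law of $(\lambda_i,\hat\xi_i)$ converge, with second moments, to $\rho\otimes N(0,1)$.

Along a further subsequence, the numbers $s_j,s_j'$ converge. So do the measure $n^{-1}\sum_iy_i^2\delta_{\lambda_i}$ and the empirical laws of the two arrays. Denote the limiting rows by
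$$(Z_1,X_1,\dots,Z_J,X_J)\quad\text{and}\quad(\lambda,\hat\xi,Z_1',Y_1,\dots,Z_J',Y_J),$$
and put $X:=X_J$, $Y:=Y_J$ and $Y_0:=0$.

By (iii), $Z_j\sim N(0,s_j)$ and $Z_j'\sim N(0,s_j')$, and each is independent of the entries that precede it in its row. The Gaussian columns converge together with their second moments, so their squares are uniformly integrable. The column $x$ is bounded. Hence (12), (13) and Fatou's lemma give
$$\mathbb E[XZ_j]=s_j,\qquad\mathbb E[XX_j]=b_j\ge\mathbb EX_j^2,\qquad\mathbb E[YZ_j']=s_j',\qquad\mathbb E(Y-Y_j)^2\le b_J-b_j.$$

Multiply the first row by an independent random sign, so that $\mathbb EX=0$. This preserves the properties just listed. Write $Z_j=\sqrt{s_j}\,g_j$, taking a fresh Gaussian $g_j$ if $s_j=0$. Generate the sign from $u_0$, and sample each $X_j$ from its conditional law using $u_j$. Then $X_j$ is $\mathcal F_j$-measurable, and (a) follows from the Cauchy-Schwarz inequality.

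Set $m(\lambda):=\mathbb E[Y\hat\xi\,|\,\lambda]$. Set $r_j(\lambda):=\mathbb E[YZ_j'\,|\,\lambda]/\sqrt{s_j'}$ if $s_j'>0$, and $r_j:=0$ otherwise. For $l>j$, replacing $Y$ by $Y-Y_j$ does not change $r_l$. Bessel's inequality, conditionally on $\lambda$, then gives (b). It also gives $m^2+\sum_lr_l^2\le\mathbb E[Y^2|\lambda]$.

By Fatou's lemma, the limit of $n^{-1}\sum_iy_i^2\delta_{\lambda_i}$ therefore equals $(m^2+\sum_lr_l^2)\rho+\omega$ for some $\omega\ge0$. This measure is supported in $[\lambda_-,1]$ by Assumption 1, and (c) holds. A singleton interval has $s_j=0$ or $s_j'=0$, which gives (d). By (10), the gain is the limit of $-f(x)/n$, so it is at least $V'$. □

### 4.2 From a profile to a control

In a profile, the solution may grow at different rates in the coordinate basis and in the eigenbasis. Formula (3) requires the two rates to agree. The next proof arranges this by revealing all the Gaussian variables simultaneously, each at its own speed.

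**Lemma 4.2** *For every $\epsilon>0$ there is $\delta>0$ such that every $\delta$-profile has gain at most $V+3\epsilon$.*

*Proof. (i) Two allocations.* Let
$$e_0:=\mathbb E[X|\mathcal F_0],\qquad e_j:=\mathbb E[X|\mathcal F_j]-\mathbb E[X|\mathcal F_{j-1}]-\sqrt{s_j}\,g_j,\qquad\nu_j:=\mathbb Ee_j^2.$$
Then $X=\sum_j\sqrt{s_j}\,g_j+\sum_le_l$. The summands have mean zero and involve disjoint sets of Hermite monomials. By (a), $\sum_{l\le j}\nu_l\ge\sum_{l\le j}s_l'$, with equality for $j=J$. A greedy allocation thus yields numbers $\pi_{jl}\ge0$, for $0\le l\le j$, such that
$$\sum_l\pi_{jl}=s_j',\qquad\sum_j\pi_{jl}=\nu_l.\tag{15}$$

Next let $\nu_0':=\int m^2d\rho+|\omega|$ and $\nu_j':=\int r_j^2d\rho-s_j'\ge0$. By (b) and (c), $\sum_{l\le j}\nu_l'\ge\sum_{l\le j}s_l$, with equality for $j=J$. Either alternative in (d) then implies
$$\delta+\sum_{l<j}\nu_l'\ge\sum_{l\le j}s_l.$$
Hence there are numbers $\pi_{jl}'\ge0$, for $0\le l<j$, and remainders $d_l\ge0$ such that
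$$\sum_l\pi_{jl}'=s_j,\qquad\sum_j\pi_{jl}'=\nu_l'+\delta\,\mathbf 1_{l=0}-d_l,\qquad\sum_ld_l=\delta.\tag{16}$$

*(ii) Clocks.* Write $g_j=B_j(1)$ and $u_j=U_j(1)$ for independent Brownian motions $B_j,U_j$. Given increasing functions $p_j:[0,1]\to[0,1]$, let $\mathcal G_t$ be generated by each $U_j$ up to time $t$ and each $B_j$ up to time $p_j(t)$. Put
$$R_l(t):=\mathbb E\big[\mathbb E[e_l|\mathcal G_t]^2\big].$$
By the Hermite expansion, $R_l$ is a power series in $t,p_1(t),\dots,p_l(t)$. It has no constant term, and its coefficients are nonnegative and sum to $\nu_l$.

Set $p_0'(t):=t$. For $j=1,\dots,J$ in turn, define
$$p_j:=\frac1{s_j}\sum_{l<j}\pi_{jl}'\,p_l',\qquad p_j':=\frac1{s_j'}\sum_{l\le j}\pi_{jl}\,\frac{R_l}{\nu_l}.\tag{17}$$
Terms with $\nu_l=0$ are omitted. If $s_j$ or $s_j'$ vanishes, the corresponding function is taken to be $t$. The recursion is not circular, because the first sum has $l<j$. By induction, every $p_j$ and $p_j'$ is a power series in $t$ with no constant term and with nonnegative coefficients summing to one. In particular, each is absolutely continuous, increases from $0$ to $1$, and is at most $t$.

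*(iii) The martingale.* Let $X_t:=\mathbb E[X|\mathcal G_t]$. For $t<1$, this is a smooth function of $t$ and of the current values of the Brownian motions. Itô's formula shows that it is admissible. Let $a_t:=\mathbb E\sigma_t$ and $q_t:=\mathbb E\sigma_t^2$.

We have $\mathbb EX_t^2=\sum_js_jp_j+\sum_lR_l$. By (15) and (17), $\sum_lR_l=\sum_js_j'p_j'$. Thus, for almost every $t$,
$$q_t=\sum_js_j\dot p_j+\sum_js_j'\dot p_j'.\tag{18}$$

The martingale $N_t:=\sum_j\sqrt{s_j}\,B_j(p_j(t))$ has the deterministic variance rate $w_t:=\sum_js_j\dot p_j$. By (a), $\mathbb E[X_tN_t]=\sum_js_jp_j$. Differentiating and applying the Kunita-Watanabe inequality gives $w_t\le a_t\sqrt{w_t}$. Hence $a_t^2\ge w_t$, that is,
$$q_t-a_t^2\le\sum_js_j'\dot p_j'.\tag{19}$$

Put $q_t':=\nu_0'+\sum_{j\ge1}\dot p_j'\int r_j^2\,d\rho$. By (16)–(18), $q_t-q_t'=\delta-\sum_ld_l\dot p_l'$. Therefore
$$\int_0^1|q_t-q_t'|\,dt\le2\delta.\tag{20}$$

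*(iv) The gain.* Twice the gain equals $\int_0^1\gamma_t\,dt$, where
$$\gamma_t:=-\int(\lambda m^2+2\varphi m)\,d\rho-\int\lambda\,d\omega-\sum_{j\ge1}\dot p_j'\int\lambda r_j^2\,d\rho.$$
Let $h>-\lambda_-$. Completing the square, and using Cauchy-Schwarz with (b), we get
$$\int\big((\lambda+h)m^2+2\varphi m\big)d\rho\ge-F(h),\qquad\int(\lambda+h)\,d\omega\ge0,\qquad\int(\lambda+h)r_j^2\,d\rho\ge\frac{s_j'}{G(h)}.$$
Together with (19), these yield
$$\gamma_t\le hq_t'+F(h)-\frac{q_t-a_t^2}{G(h)}=2\Gamma_h(a_t,q_t)+h(q_t'-q_t).$$
For each $t$, take the infimum over $h\le h_0$, with $h_0$ from Lemma 2.1(ii). Integrating, and using (20) and $\int_0^1q_t\,dt\le1$, shows that the gain is at most $V+2\epsilon+h_0\delta$. Take $\delta:=\epsilon/h_0$. □

**Theorem 4.3** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$. If $x$ is returned by any algorithm that makes $o(n)$ queries, then*
$$f(x)>-(V+\epsilon)n\quad\text{w.h.p.}$$

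*Proof.* Otherwise Lemma 4.1 provides, for every $\delta$, a $\delta$-profile of gain at least $V+\epsilon$. This contradicts Lemma 4.2 applied with $\epsilon/4$. □

The budget in Theorem 4.3 allows many Newton-KKT solves. On the box, the implementation in [AT07] solves systems $S=H+D$, where $D\succeq0$ is diagonal and $S\succeq\sigma_0I$ for a fixed $\sigma_0>0$. Then $S\preceq I+D\preceq(1+2/\sigma_0)S$. Preconditioned conjugate gradients therefore reach any inverse-polynomial relative accuracy in the $S$-norm with $O(\log n)$ products. A total of $o(n/\log n)$ such solves stays within the budget.

## 5 Examples and Comparison with the Global Minimum

For $H=0$ and $\varphi=1$, formula (2) gives $\Gamma=a$. Then $V=\sup\mathbb E[X_1B_1]=\sqrt{2/\pi}$, in agreement with $\min f=-\sum_i|c_i|$.

For the semicircle law on $[-1,1]$, one has $h-1/G=G/4$. With $\varphi$ constant, this gives
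$$\Gamma(a,q)=a\sqrt{q/4+\varphi^2}.$$
When $\varphi=0$, a change of time turns (3) into the control problem of [EMS21] for the quadratic model, up to normalization.

In general, $-Vn$ is not the global minimum.

**Proposition 5.1** *Let Assumption 2 hold with $\varphi=0$. Let $H$ have $\lfloor\gamma n\rfloor$ eigenvalues equal to $1$ and all others equal to $-1$. For all sufficiently small $\gamma>0$,*
$$2V\le1-\gamma^3/6272,\qquad\text{whereas}\qquad-\frac2n\min_{[-1,1]^n}f\ge1-4\gamma^5\quad\text{w.h.p.}$$
*Hence, for such $\gamma$, every algorithm making $o(n)$ queries w.h.p. misses the global minimum by a positive multiple of $n$.*

*Proof.* Letting $h\downarrow1$ in (2) gives $2\Gamma\le q$. Since $1/G(3)=4/(2-\gamma)\in[2+\gamma,4]$, taking $h=3$ gives $2\Gamma\le(1-\gamma)q+4a^2$.

Let $X=\int\sigma\,dB$ be admissible, with $a_t:=\mathbb E\sigma_t$, and put $d:=(\gamma/56)^2$. If $\mathbb EX_1^2\le1-d$, the first inequality gives $2\int\Gamma\le1-d$, which suffices. Otherwise, choose $t_1<t_2$ with $\mathbb EX_{t_1}^2=1-2d$ and $\mathbb EX_{t_2}^2=1-d$.

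The increment $\Delta:=X_{t_2}-X_{t_1}$ has $\mathbb E\Delta^2=d$. Comparing both endpoints with the sign of $X_{t_1}$, and using the martingale property, gives
$$\mathbb E|\Delta|\le2\,\mathbb E(1-|X_{t_1}|)\le4d.$$
By interpolation, $\|\Delta\|_{L^{4/3}}\le2d^{3/4}$.

The variable $N:=\int_{t_1}^{t_2}a_t\,dB_t$ is Gaussian with variance $A:=\int_{t_1}^{t_2}a_t^2\,dt$, and $\mathbb E[\Delta N]=A$. Hölder's inequality gives $A\le2d^{3/4}\,3^{1/4}\sqrt A$, so $A\le7d^{3/2}$. Use the second bound on $\Gamma$ over $[t_1,t_2]$ and the first elsewhere. Then
$$2\int_0^1\Gamma\,dt\le1-\gamma d+28d^{3/2}=1-\gamma^3/6272.$$

For the global minimum we use a second-moment argument of the kind applied to the symmetric perceptron in [APZ19]. Write $H=2\Pi-I$, where $\Pi$ projects onto the row space of a $k\times n$ standard Gaussian matrix $Q$, with $k=\lfloor\gamma n\rfloor$. Let $Z$ count the vectors $x\in\{\pm1\}^n$ with $\|Qx\|_\infty\le\gamma^2\sqrt n$.

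Let $p\ge\gamma^2/2$ be the probability that a standard Gaussian lies in $[-\gamma^2,\gamma^2]$. Let $p_t$ be the probability that two standard Gaussians with correlation $t$ both do. For $|t|\le1/2$, symmetrizing their joint density gives
$$p_t/p^2\le(1-t^2)^{-1/2}\cosh\big(t\gamma^4/(1-t^2)\big)\le e^{2t^2}.$$
For all $t$ we have $p_t/p^2\le1/p$. For small $\gamma$, it follows that $p_t/p^2\le\exp(4t^2\ln(1/p))$ for all $t$, and that $4\gamma\ln(1/p)\le1/4$. With $t$ the average of $n$ independent signs,
$$\mathbb EZ^2/(\mathbb EZ)^2\le\mathbb E\,e^{nt^2/4}\le\sqrt2.$$

Thus $\mathbb P(Z>0)>1/2$, so the median of $\min_{x\in\{\pm1\}^n}\|Qx\|/\sqrt n$ is at most $\gamma^2\sqrt k$. This minimum is a 1-Lipschitz function of $Q$, hence it is w.h.p. at most $\gamma^2\sqrt k+\ln n$. For small $\gamma$, the least singular value of $Q$ is w.h.p. at least $0.9\sqrt n$. Some vertex $x$ therefore satisfies $\|\Pi x\|^2\le2\gamma^5n$, and at that vertex $-2f(x)=n-2\|\Pi x\|^2\ge(1-4\gamma^5)n$. □

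## 6 Conclusion

For box-constrained quadratic programs satisfying Assumptions 1 and 2, the constant $V$ separates the objective values that cost a bounded number of matrix-vector products from those that cost at least a linear number. Values arbitrarily close to the threshold are reached by Newton steps along a homotopy in the linear term. The diagonal scaling of these steps is given by a scalar control problem that depends only on the limiting spectrum and on $\varphi$.

The lower bound concerns queries, and does not apply to algorithms that inspect all of $H$. It remains open whether the multiplier updates of [AT07], or those of some other barrier method, attain $V$ on their own, and what the corresponding threshold is for general polytopes.
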